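# Diminishing Returns to Data Make Model Selection Costless in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from contextual bandits to regression have to be told how accurate the regression method is. If its squared error on $n$ samples is at most $B+d/n$, they achieve regret $\tilde{\mathcal O}(\sqrt{KB}\,T+\sqrt{KdT})$ with $K$ arms and $T$ rounds, provided that $d$ is an input. For a method that performs its own model selection, $d$ is unknown, and in the worst case this raises $\sqrt d$ to $d$. We prove that this price disappears whenever the method's learning curves are convex. Our algorithm treats the method as a black box and receives no model classes, complexities or rates. It achieves the tuned bound simultaneously for every valid pair $(B,d)$, without realizability. For arbitrary learning curves, the variance term is multiplied by $\sqrt\omega$, where $\omega$ measures how much the marginal return to data can rise. We show that this factor is optimal up to logarithms. We also show that convexity is a threshold: if marginal returns may grow like any positive power of the sample size, no algorithm is costless.

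## 1 INTRODUCTION

Many contextual bandit algorithms are built around a supervised learning method. The method predicts the reward of each arm from the context, and the bandit algorithm decides how far to trust the predictions. This division of labor is statistically optimal when the accuracy of the method is known (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). If the squared error on $n$ samples is at most $B+d/n$, one can achieve regret

$$\tilde{\mathcal O}\big(\sqrt{KB}\,T+\sqrt{KdT}\big). \tag{1}$$

The bias $B$ need not be known (Foster et al., 2020a; Krishnamurthy et al., 2021). The complexity $d$ must be, because it sets the amount of exploration.

A method that chooses among model classes, for example by cross-validation, satisfies many bounds of the form $B+d/n$ at once. Which is best depends on the instance. Bandit model selection is *costless* if one algorithm achieves (1) for all of these bounds. Foster et al. (2020b) asked whether such adaptation is possible, and Marinov and Zimmert (2021) showed that in general it is not.

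Krishnamurthy, Propp and Athey (2024) proposed that diminishing returns should restore costless guarantees. They proved such a result when the best-in-class policy value has diminishing returns to class complexity. Their algorithm needs the list of classes, an estimation rate for each, a realizable class, and a test that optimizes over policies. Their bound also has a term of order $Kd/\beta^2$ for ruling out a class with policy bias $\beta$, which is of order $T$ when that class balances bias and variance. They identify a basic obstacle to working with the regression method alone: its error cannot be read from a holdout loss, which includes an unknown amount of irreducible noise.

We show that the regression method alone suffices if it has diminishing returns *to data*. Our algorithm, MV-Elim, takes only a horizon and a confidence level as parameters. It achieves (1) for every valid $(B,d)$ when the method's error is convex in the sample size. The result rests on two ideas.

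1. **The slope of the learning curve is enough.** Suppose the arms under consideration are within about $\epsilon$ of optimal. Sampling them $n$ times costs about $n\epsilon$. Using a model with error $\mathcal E(n)$ to discard some of them costs at most about $TK\mathcal E(n)/\epsilon$. We should therefore minimize
$$n\epsilon+TK\mathcal E(n)/\epsilon. \tag{2}$$
The unknown noise adds a constant to $\mathcal E$, which does not move the minimizer. If $\mathcal E$ is convex, we can find the minimizer by stopping when further data no longer pay for themselves. If also $\mathcal E(n)\le d/n$, the minimum is at most about $2\sqrt{KdT}$ for every $\epsilon$.
2. **Each gap scale gets its own regression problem.** We apply the stopping rule to nested sets of arms with $\epsilon=1,\frac12,\frac14,\dots$. Nestedness limits the damage done by bias, so the algorithm never has to detect misspecification.

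For a general learning curve, the stopping rule may halt at a poor local minimum of (2). We bound the resulting loss and prove that no algorithm can avoid it.

### 1.1 Related work

The closest work is Krishnamurthy et al. (2024), from which we take the goal and the use of diminishing returns. Their condition concerns policy values and ours concerns prediction error, so the two are not formally comparable. Their bound involves the bias of a policy class. Ours, like other bounds that use regression alone, involves the bias of the reward model. Recent reductions to offline regression include Qin and Zhang (2026) and Attias et al. (2026).

Master algorithms can search over the exploration parameter (Agarwal et al., 2017; Pacchiano et al., 2020; Marinov and Zimmert, 2021). When tuned to be optimal for simple models, they pay $d\sqrt T$ in place of $\sqrt{dT}$. Other positive results use linear structure (Foster et al., 2019; Muthukumar and Krishnamurthy, 2022), separation between classes (Ghosh et al., 2021), or self-similarity (Gur et al., 2022). To our knowledge, no earlier result achieves (1) for a black-box method whose rate is unknown.

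Several ingredients come from supervised learning. Stopping when the marginal benefit of data falls below its cost is due to Meek et al. (2002). Extrapolation of convex learning curves is used by Sabharwal et al. (2016) and Mohr and van Rijn (2023), and Heidari et al. (2016) use the same device for bandits with improving rewards. Comparing estimators at neighboring scales goes back to Lepskii (1991). Empirical scaling laws give convex curves (Hestness et al., 2017; Kaplan et al., 2020), although Viering and Loog (2023) survey exceptions. Our contribution is to show that the shape of the learning curve governs the price of model selection under bandit feedback.

### 1.2 Preliminaries

There is a context space $\mathcal X$ and a set $\mathcal A$ of $K$ arms. In each of $T\ge2$ rounds, a context $x_t$ and a reward vector $r_t\in[0,1]^K$ are drawn from an unknown distribution $D$, independently across rounds. The algorithm sees $x_t$, draws $a_t$ from an exploration policy $p_t(\cdot|x_t)$, and observes $r_t(a_t)$. Write $f^*(x,a)=\mathbb E[r(a)\mid x]$ and

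$$\mathrm{Reg}(p)=\mathbb E_x\mathbb E_{a\sim p(\cdot|x)}\big[\max_{a'}f^*(x,a')-f^*(x,a)\big],\qquad \mathrm{CReg}_T=\sum_{t=1}^T\mathrm{Reg}(p_t).$$

Let $D(p)$ be the law of $(x,a,r(a))$ under $p$, and let $\|\cdot\|_p$ be the corresponding $L_2$ norm on functions of $(x,a)$. A *model* is such a function with finite norm. Its error is $\mathrm{Err}_p(f)=\|f-f^*\|_p^2$.

Powers of two are the numbers $1,2,4,\dots$. The letter $C$ denotes a universal constant that may change from line to line. The notation $\tilde{\mathcal O}$ hides logarithms of $T$ and $1/\delta$. We do not optimize constants.

## 2 ORACLES

The algorithm uses two subroutines. The first is the regression method.

**Oracle Assumption 1 (Estimation Oracle).** We can call a possibly randomized procedure EstOracle that maps $n$ i.i.d. samples from $D(p)$ to a model $\hat f_{p,n}$. It may also be given $p$.

The next three definitions describe how the oracle behaves on the instance at hand. They appear only in the analysis.

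**Definition 1 (Admissible Pair).** A pair $(B,d)$ with $B\ge0$ and $d\ge1$ is admissible if, for every $p$ and every $n\le T$,
$$\Pr\big(\mathrm{Err}_p(\hat f_{p,n})\le B+d/n\big)\ge0.99.$$

A bound in expectation gives an admissible pair by Markov's inequality. An oracle inequality over several classes gives one pair per class. A slower rate $\xi(n)=cn^{-\rho}$ with $\rho\le1$ gives the pair $(0,\max\{1,T\xi(T)\})$.

**Definition 2 (Learning Curve and Movement).** The learning curve $\mathcal E_p(n)$ is the smallest median of $\mathrm{Err}_p(\hat f_{p,n})$. For two models, let
$$\Gamma_p(f,f')=\big|\mathrm{Err}_p(f)-\mathrm{Err}_p(f')\big|+\|f-f'\|_p^2 .$$
With $\hat f_{p,n}$ and $\hat f_{p,2n}$ independent, the movement at $n$ is
$$G_p(n)=\frac1n+\sup\Big\{g\ge0:\ \Pr\big(\Gamma_p(\hat f_{p,n},\hat f_{p,2n})\ge g\big)\ge0.1\Big\}.$$

Movement measures how much the fit changes when the sample is doubled. It is at least $|\mathcal E_p(n)-\mathcal E_p(2n)|$ (Lemma 1). We use quantiles because a gain that occurs only on a rare event would go unobserved.

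**Definition 3 (Index of Increasing Returns).** The index $\omega\in[1,\infty]$ is the smallest number such that, for every $p$ and all powers of two $n<N\le T$,
$$\frac{\mathcal E_p(n)-\mathcal E_p(N)}{N}\le\omega\,\frac{G_p(n)}{n}. \tag{3}$$

Thus $\omega$ compares the future gain per sample with the present change per sample. It is small in several natural situations.

**Proposition 1.**

**(a)** *If every curve $\mathcal E_p$ is convex, then $\omega=1$.*

**(b)** *Suppose every curve has the form $\mathcal E_p(n)=\min_{i\le M}(b_i+d_i/n)$, where $0<2d_i\le d_{i+1}\le\omega_0d_i$ and the gains $b_i-b_{i+1}$ are nonnegative and non-increasing. Then $\omega\le4\omega_0$.*

**(c)** *Suppose the context distribution is known. Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X\times\mathcal A$ whose kernel is bounded by one. Let EstOracle be ridge regression with the population covariance:*
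$$\hat f_{p,n}=\arg\min_{f\in\mathcal H}\ \|f\|_p^2-\frac2n\sum_{t=1}^nr_t(a_t)f(x_t,a_t)+\frac1n\|f\|_{\mathcal H}^2 .$$
*Then $\omega\le C$ for every kernel and every instance.*

Part (a) covers all scaling laws $c_0+\sum_ic_i(n+n_i)^{-\rho_i}$ with nonnegative parameters, which may depend on $p$. It also covers curves such as $c/(1+cn/d)$ that are almost flat over many orders of magnitude. On such a plateau the error is far larger than the gain from doubling the sample.

Part (b) is a squared-loss analogue of the assumptions of Krishnamurthy et al. (2024). Its proof shows that those assumptions limit future gains to about $\log(N/n)$ times the present movement. Condition (3) allows $N/n$ times the movement.

The second subroutine is a holdout comparison.

**Oracle Assumption 2 (Comparison Oracle).** Given models $f,f'$ and $450n$ fresh samples from $D(p)$, CompOracle returns $\hat\Gamma$ such that, with probability at least $0.99$,
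$$\big|\hat\Gamma-\Gamma_p(f,f')\big|\le\tfrac12\Gamma_p(f,f')+1/n.$$

Sample averages satisfy this whenever the models take values in $[0,1]$. Unbounded models can be handled if the context distribution is known. Appendix F.1 proves both statements.

## 3 ALGORITHM

MV-Elim (marginal-value elimination) proceeds in epochs. Let $k$ be the smallest odd integer that is at least $600\ln(2T/\delta)$, and set
$$H=T/k,\qquad\epsilon_j=2^{-j}.$$

**Algorithm 1 (MV-Elim).** *Input:* horizon $T$ and confidence parameter $\delta\in(0,1)$. Execution ends after $T$ rounds.

Set $A_0(x)=\mathcal A$ for all $x$. For epochs $j=0,1,2,\dots$:

1. Let $p_j(\cdot|x)$ be uniform on $A_j(x)$. Let $n$ be the smallest power of two with $n\ge\sqrt{KH}/\epsilon_j$.
2. Run $\mathrm{Test}(p_j,n,\sigma)$ with $\sigma=n\epsilon_j^2/(KH)$. If it returns CONTINUE, double $n$ and repeat this step.
3. Otherwise the test returns a model $\hat f_j$. Set
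$$A_{j+1}(x)=\Big\{a\in A_j(x):\ \hat f_j(x,a)\ge\max_{a'\in A_j(x)}\hat f_j(x,a')-\epsilon_j\Big\}.$$

Every call has $\sigma\ge1/n$. The sets $A_j(x)$ are computed from the stored models when $x$ arrives. In total, EstOracle is called $\mathcal O(\log^2T\,\log(T/\delta))$ times.

### 3.1 Marginal-Value Test

$\mathrm{Test}(p,n,\sigma)$ consists of $k$ independent trials. Each trial plays $p$ for $453n$ rounds. It fits a model $f$ on the first $n$ samples, fits $f'$ on the next $2n$, and applies CompOracle to the rest. The trial is *positive* if $\hat\Gamma\ge3\sigma$.

If more than 6% of the trials are positive, the test returns CONTINUE. Otherwise it returns the pointwise median of the $k$ models $f'$.

The ratio $\sigma/n=\epsilon_j^2/(KH)$ is the rate of decrease of $\mathcal E$ at which (2) is stationary, with $H$ in place of $T$. A model is accepted because more data are not worth their cost. Its error is never estimated.

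### 3.2 Elimination

Once $\epsilon_j$ falls below $\sqrt{KB}$, the fitted models may be too biased to rank the remaining arms. By then, however, even the worst remaining arm has small expected regret. Later epochs can only choose among these arms, so they cannot undo the progress already made. No restart or fallback policy is needed.

## 4 MAIN RESULTS

**Theorem 1.** *Suppose Oracle Assumptions 1 and 2 hold. With probability at least $1-\delta$, simultaneously for all admissible pairs $(B,d)$, MV-Elim satisfies*
$$\mathrm{CReg}_T\le C\Big(\sqrt{KB}\;T+\sqrt{\min\{\omega,d\}\,KdT\ln(T/\delta)}\;\ln T\Big).$$

The bias term carries no logarithm and no factor of $\omega$, and there is no term for the time needed to rule out smaller classes. For convex curves the bound is (1). For the worst curves it is $\tilde{\mathcal O}(\sqrt{KB}\,T+d\sqrt{KT})$, which has the dependence on $d$ found by Marinov and Zimmert (2021). The proof uses (3) only for $n\ge\sqrt{KH}$, so the shape of the curve at small sample sizes is irrelevant. The doubling trick removes the need to know $T$.

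**Corollary 1.** *Suppose Oracle Assumption 2 holds. Each of the following bounds holds with probability at least $1-\delta$.*

**(a)** *Suppose $\omega=\mathcal O(1)$, and that for every $p$ and $n\le T$ the error is at most $\min_i(B_i+d_i/n)$ with probability $0.99$, where $d_i\ge1$. Then*
$$\mathrm{CReg}_T\le\tilde{\mathcal O}\Big(\min_i\big\{\sqrt{KB_i}\,T+\sqrt{Kd_iT}\big\}\Big).$$

**(b)** *For the oracle of Proposition 1(c), let $d_{\rm eff}=\sup_p\sum_i\big(T\mu_{p,i}/(1+T\mu_{p,i})\big)^2$, where $\mu_{p,i}$ are the eigenvalues of the kernel under $D(p)$. On every instance,*
$$\mathrm{CReg}_T\le\tilde{\mathcal O}\Big(\inf_{f\in\mathcal H}\Big\{T\sqrt{K\,\mathbb E_x\max_a(f-f^*)^2(x,a)}+\sqrt{K(1+d_{\rm eff}+\|f\|_{\mathcal H}^2)T}\Big\}\Big).$$

In part (a), the classes need not be nested, realizable, or known to the bandit algorithm. Part (b) adapts to an unknown norm with no condition on the reward function.

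Our second theorem shows that both the factor $\sqrt\omega$ and the linear growth permitted by (3) are sharp.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $s\in[1,2]$, $4\le w\le d$ and $\kappa\ge1$, and put $Q=(wd^s)^{1/(1+s)}$. Suppose $C\max\{\ln T,\kappa^2\}\le Q\le\sqrt T$. Then there are an estimation oracle with values in $[0,1]$ and two-armed Bernoulli instances $D_0,\dots,D_J$ such that:*

**(a)** *On $D_0$, the pair $(0,1)$ is admissible and $\omega=1$.*

**(b)** *On every other instance, $(0,d)$ is admissible, and for every $p$ and all powers of two $n<N$,*
$$\mathcal E_p(n)-\mathcal E_p(N)\le w\Big(\frac Nn\Big)^s\Big(\big|\mathcal E_p(n)-\mathcal E_p(2n)\big|+\frac1n\Big). \tag{4}$$

**(c)** *Any algorithm with $\mathbb E\,\mathrm{CReg}_T\le\kappa\sqrt T$ on $D_0$ has $\mathbb E\,\mathrm{CReg}_T\ge Q\sqrt T/(C\kappa)$ on one of the other instances.*

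For $s=1$, inequality (4) implies $\omega\le w$, and the lower bound is $\sqrt{wdT}/(C\kappa)$. An algorithm that is costless on convex curves has polylogarithmic $\kappa$. It must therefore pay the factor $\sqrt\omega$ of Theorem 1, up to logarithms.

For $s>1$ and $w=4$, the marginal return may grow like $(N/n)^{s-1}$. An algorithm that is within a factor $\kappa$ of the tuned bound on all these instances must have $\kappa^2\ge d^{(s-1)/(2s+2)}/C$. Costless model selection is thus possible at $s=1$ and impossible for every $s>1$.

The lower bound applies even to algorithms that know the oracle and the list of instances. Its oracle learns slowly by design, since the purpose is to show what the shape of a learning curve alone can guarantee.

## 5 CONCLUSION

A supervised method with diminishing returns to data can be turned into a contextual bandit algorithm that inherits its bias-variance trade-off, with no knowledge of what that trade-off is. When returns can increase, the optimal price is the square root of their increase.

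The result has limits. The index $\omega$ must be small under the adaptively chosen exploration policies, whereas scaling laws are usually measured under a single data distribution. We have verified the condition on all instances only for a form of kernel ridge regression. Our lower bound has two arms and does not address the dependence on $K$. A natural next question is which practical methods have small $\omega$, or can be modified to have it without losing accuracy.

## A ADDITIONAL PRELIMINARIES

**Proof outline:** This appendix bounds the level of a learning curve in terms of its movement. Appendix B shows what each outcome of the test implies. Appendix C bounds the regret and the length of each epoch, and Appendix D combines these bounds to prove Theorem 1. Appendix E proves Theorem 2. Appendix F constructs the comparison oracle and proves Proposition 1 and Corollary 1.

For an admissible pair $(B,d)$, write $\bar\omega=\min\{\omega,d\}$.

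**Lemma 1.** $G_p(n)\ge|\mathcal E_p(n)-\mathcal E_p(2n)|+1/n$.

*Proof.* Suppose $\mathcal E_p(n)\ge\mathcal E_p(2n)$; the other case is symmetric. By independence, with probability at least $1/4$ we have both $\mathrm{Err}_p(\hat f_{p,n})\ge\mathcal E_p(n)$ and $\mathrm{Err}_p(\hat f_{p,2n})\le\mathcal E_p(2n)$. On this event $\Gamma_p\ge\mathcal E_p(n)-\mathcal E_p(2n)$. ∎

**Lemma 2.** *For every admissible $(B,d)$, every $p$ and every power of two $n\le T/2$,*
$$\mathcal E_p(n)\le B+\frac{2d}T+3\sqrt{\frac{\bar\omega\,d\,G_p(n)}n}.$$

*Proof.* Admissibility gives $\mathcal E_p(N)\le B+d/N$ for all $N\le T$. If $\bar\omega=d$, the claim follows by taking $N=n$, because $G_p(n)\ge1/n$.

Otherwise let $y=\sqrt{\omega dG_p(n)/n}$. If $d/y<n$, then $\mathcal E_p(n)\le B+d/n\le B+y$. If $d/y\ge n$, let $N\ge n$ be the largest power of two not exceeding $\min\{d/y,T\}$. Then
$$\mathcal E_p(n)\overset{(i)}{\le}B+\frac dN+N\,\frac{y^2}d\overset{(ii)}{\le}B+\frac{2d}T+2y+y,$$
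where (i) uses (3) and admissibility, and (ii) uses the choice of $N$. ∎

**Lemma 3.** *If at least $3k/4$ of the models $f_1,\dots,f_k$ have error at most $e$, then their pointwise median $f$ has error at most $3e$.*

*Proof.* Let $I$ index the models with error at most $e$. At every point, at least $k/2$ indices $i$ satisfy $|f_i-f^*|\ge|f-f^*|$. At least $|I|-k/2\ge|I|/3$ of these lie in $I$. Hence $(f-f^*)^2\le\frac3{|I|}\sum_{i\in I}(f_i-f^*)^2$ pointwise. Taking expectations proves the claim. ∎

## B GUARANTEES FOR THE MARGINAL-VALUE TEST

**Lemma 4.** *Let $n\le T/2$ be a power of two and let $\sigma\ge1/n$. With probability at least $1-\delta/T$, the following hold for all admissible $(B,d)$.*

**(a)** *If $\mathrm{Test}(p,n,\sigma)$ returns CONTINUE, then $\sigma<5(B+d/n)$.*

**(b)** *If it returns a model $\hat f$, then $\mathrm{Err}_p(\hat f)\le3B+6d/T+51\sqrt{\bar\omega d\sigma/n}$.*

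*Proof.* By Hoeffding's inequality, the average of $k$ i.i.d. indicators deviates from its mean by at least $0.03$ in a given direction with probability at most $e^{-0.0018k}\le\delta/(2T)$. We use this once for each part. Write $\Gamma=\Gamma_p(f,f')$ for a single trial.

**Part (a).** There is nothing to prove unless some admissible pair has $5(B+d/n)\le\sigma$. In that case, with probability at least $0.97$, both $f$ and $f'$ have error at most $\sigma/5$ and CompOracle is accurate. Since $\|f-f'\|_p^2\le2\,\mathrm{Err}_p(f)+2\,\mathrm{Err}_p(f')$, we then have $\Gamma\le\sigma$ and $\hat\Gamma\le2.5\sigma$. A trial is therefore positive with probability at most $0.03$. The test returns CONTINUE with probability at most $\delta/(2T)$.

**Part (b), Case 1: $\Pr(\Gamma\ge8\sigma)\ge0.1$.** If $\Gamma\ge8\sigma$ and CompOracle is accurate, then $\hat\Gamma\ge3\sigma$. A trial is therefore positive with probability at least $0.099$. The test returns a model with probability at most $\delta/(2T)$.

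**Part (b), Case 2: $\Pr(\Gamma\ge8\sigma)<0.1$.** Here $G_p(n)\le9\sigma$. Let $e_1=\mathcal E_p(n)+8\sigma$. Since $f$ and $f'$ are independent and $\Pr(\mathrm{Err}_p(f)\le\mathcal E_p(n))\ge1/2$,
$$\tfrac12\Pr\big(\mathrm{Err}_p(f')>e_1\big)\le\Pr(\Gamma\ge8\sigma)<0.1.$$
Let $e_2$ be the smallest $0.99$-quantile of $\mathrm{Err}_p(f')$. Then $\mathrm{Err}_p(f')\le\min\{e_1,e_2\}$ with probability at least $0.79$. Except with probability $\delta/(2T)$, this happens in at least $3k/4$ trials. Lemma 3 then gives $\mathrm{Err}_p(\hat f)\le3\min\{e_1,e_2\}$. This event does not depend on $(B,d)$.

Now fix an admissible pair and let $y=\sqrt{\bar\omega d\sigma/n}$. If $\sigma\le d/n$, then $\sigma\le y$, and Lemma 2 gives $e_1\le B+2d/T+17y$. If $\sigma>d/n$, then $e_2\le B+d/n\le B+y$. Either bound proves (b). ∎

Let $\mathcal W$ be the event that the conclusions of Lemma 4 hold for every test completed within the horizon. The arguments of a test are determined by the history at its start, as is whether it will be completed. Given that history, its samples are i.i.d. Every completed test has $n\le T/2$, and there are at most $T$ such tests. A union bound gives $\Pr(\mathcal W)\ge1-\delta$.

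## C BOUNDING THE COST OF EACH EPOCH

In this appendix we assume that $T\ge k$ and that $\mathcal W$ holds. Fix an admissible pair and define
$$U=\sqrt{3K(B+2d/T)},\qquad V=51\sqrt{\bar\omega Kd/H},\qquad\ell=\log_2T+2.$$
A completed epoch $j$ lasts at least $2^j$ rounds, so at most $\ell$ epochs are started.

**Lemma 5.** *Every epoch $j$ that is started satisfies $\mathrm{Reg}(p_j)\le4\epsilon_j+12U+4\ell V$.*

*Proof.* For a completed epoch $i$, let $u_i(x)=\max_{a\in A_i(x)}|\hat f_i(x,a)-f^*(x,a)|$. Then
$$\mathbb E\,u_i^2\overset{(i)}{\le}K\,\mathrm{Err}_{p_i}(\hat f_i)\overset{(ii)}{\le}U^2+V\epsilon_i, \tag{5}$$
where (i) holds because $p_i\ge1/K$ on $A_i(x)$, and (ii) is Lemma 4(b) with $\sigma/n=\epsilon_i^2/(KH)$.

Let $v_i(x)=\max_{a\in A_i(x)}f^*(x,a)$. If $2u_i\le\epsilon_i$, the best arm of $A_i(x)$ survives. In any case the maximizer of $\hat f_i$ survives, and its value is at least $v_i-2u_i$. Hence
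$$v_i-v_{i+1}\le2u_i\,\mathbf 1\{2u_i>\epsilon_i\}\le4u_i^2/\epsilon_i.$$
Moreover, every arm in $A_{i+1}(x)$ has value at least $v_i-\epsilon_i-2u_i\ge v_i-2\epsilon_i-u_i^2/\epsilon_i$.

Define $W_j=\mathbb E[v_0(x)-\min_{a\in A_j(x)}f^*(x,a)]$, so that $\mathrm{Reg}(p_j)\le W_j\le1$. The last two bounds and (5) give
$$W_{i+1}\le2\epsilon_i+4\sum_{h\le i}\frac{\mathbb E\,u_h^2}{\epsilon_h}\le2\epsilon_i+\frac{8U^2}{\epsilon_i}+4\ell V. \tag{6}$$

The lemma is trivial if $j=0$ or $U>1$. Otherwise, let $i\le j-1$ be the largest index with $\epsilon_i\ge U$. Either $i=j-1$ or $\epsilon_i<2U$, so $2\epsilon_i\le4\epsilon_j+4U$. The active sets are nested, so $W_j\le W_{i+1}$. The claim follows from (6). ∎

**Lemma 6.** *The number $T_j$ of rounds in epoch $j$ satisfies*
$$T_j\epsilon_j\le C\,T\min\{\epsilon_j,\ KB/\epsilon_j\}+C\sqrt{KdkT}.$$

*Proof.* Let $n$ be the last sample size tried in the epoch. Summing over the doublings gives $T_j\le906kn$. If $n$ is the initial size, then $n<2\sqrt{KH}/\epsilon_j$. Otherwise the test at $n'=n/2$ returned CONTINUE, and Lemma 4(a) gives $n'^2\epsilon_j^2<5KH(Bn'+d)$. In both cases,
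$$n\le10KHB/\epsilon_j^2+2\sqrt{5KHd}/\epsilon_j.$$
Since $kH=T$, we obtain $T_j\epsilon_j\le CTKB/\epsilon_j+C\sqrt{KdkT}$. Combining this with $T_j\le T$ proves the lemma. ∎

## D FINAL REGRET GUARANTEES

*Proof of Theorem 1.* If $T<k$, then $\mathrm{CReg}_T\le T\le\sqrt{kT}$ and the bound holds. Otherwise, on $\mathcal W$ and for any admissible pair,
$$\begin{aligned}
\mathrm{CReg}_T=\sum_jT_j\,\mathrm{Reg}(p_j)
&\overset{(i)}{\le}4\sum_jT_j\epsilon_j+T(12U+4\ell V)\\
&\overset{(ii)}{\le}CT\sum_j\min\{\epsilon_j,KB/\epsilon_j\}+C\ell\sqrt{KdkT}+T(12U+4\ell V)\\
&\overset{(iii)}{\le}C\sqrt{KB}\,T+C\ell\sqrt{\bar\omega KdkT}.
\end{aligned}$$
Here (i) is Lemma 5 and (ii) is Lemma 6. For (iii), we split the sum at $\epsilon_j=\sqrt{KB}$ into two geometric series and substitute the values of $U$, $V$ and $H$. Finally, $k\le C\ln(T/\delta)$ and $\ell\le C\ln T$. ∎

## E LOWER BOUND

**Proof outline:** Following Marinov and Zimmert (2021), we hide one useful coordinate among exponentially many. We then build an oracle whose learning curve has a prescribed shape under every exploration policy. Finally, a second-moment argument shows that an algorithm that rarely explores cannot detect the coordinate. Throughout, the hypotheses of Theorem 2 let us take $Q$ and $T$ larger than any fixed constant.

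### E.1 Construction

Set
$$\Delta=\frac{10^{-6}Q}{\kappa\sqrt T},\qquad J=\lceil e^{Q/8000}\rceil,\qquad n_0=\frac Q{4\Delta^2},\qquad N_0=\frac d{2\Delta^2}.$$
Then $\Delta\le10^{-6}$, and $n_0\le N_0$ because $Q\le d$.

Contexts are uniform on $\{-1,1\}^J$. Let $\chi_0\equiv0$, and let $\chi_\theta(x)=x_\theta$ for $\theta\ge1$. In $D_\theta$, rewards are Bernoulli. Arm 1 has mean $(1+\Delta)/2$, and arm 2 has mean $1/2+\Delta\chi_\theta(x)$.

Define $h(m)=\min\{(m/N_0)^s,\ m/N_0\}$. For $c\ge1$,
$$c\,h(m)\le h(cm)\le c^sh(m). \tag{7}$$

The oracle always predicts $(1+\Delta)/2$ for arm 1. Let $m$ be the number of samples of arm 2. If $m<n_0$, it predicts $1/2$ for arm 2. Otherwise it chooses $\hat\chi\in\{\chi_0,\dots,\chi_J\}$ so that $1/2+\Delta\hat\chi$ minimizes the squared loss on those samples. It then predicts
$$1/2+\lambda\Delta\hat\chi,\qquad\text{where }\lambda=1-(1+h(m))^{-1/2}.$$

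### E.2 Learning Curves

Fix $p$, and let $\nu$ be the probability that it plays arm 2. If $\nu=0$ the error is zero, so assume $\nu>0$.

**Lemma 7.** *For each $n$, the following holds with probability at least $0.99$. Under $D_0$, the error of the oracle is zero. Under $D_\theta$ with $\theta\ge1$, it equals $\nu\Delta^2/(1+z)$, where*
$$0\le z\le1.1\,h(\nu n),\qquad\text{and}\qquad z\ge0.9\,h(\nu n)\ \text{ if }\nu n\ge2n_0. \tag{8}$$

*Proof.* Let $\|\cdot\|$ be the $L_2$ norm conditional on arm 2 being played. Condition on a value $m\ge n_0$.

Consider a candidate $1/2+\Delta\chi$ at squared distance $v$ from the truth. Its excess loss on one sample has mean $v$, variance at most $4v$, and absolute value at most one. By Bernstein's inequality, it is selected with probability at most $e^{-mv/10}$. Hence, except with probability $Je^{-Q/4000}\le0.001$,
$$\|\hat\chi-\chi_\theta\|^2\le n_0/(100m).$$
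Under $D_0$ this forces $\hat\chi=0$. Under the other instances it forces $\hat\chi\ne0$.

In the latter case, put $\psi=1/(1+h(m))$. Since $\chi_\theta$ and $\hat\chi$ take values in $\{-1,1\}$, the error divided by $\nu\Delta^2$ is
$$\|\chi_\theta-\lambda\hat\chi\|^2=(1-\lambda)^2+\lambda\|\chi_\theta-\hat\chi\|^2=\psi+e\,\psi(1-\psi)$$
for some $e\in[0,0.02]$. Here we used $\lambda\le1-\psi$ and $n_0/m\le2\psi$. Solving for $z$ gives
$$z=h(m)\,\frac{1-e\psi}{1+e(1-\psi)}\in[0.96\,h(m),\ h(m)].$$
When $m<n_0$, the error is zero under $D_0$, and $z=0$ under the other instances.

It remains to control $m\sim\mathrm{Bin}(n,\nu)$. By Chebyshev's inequality, with probability at least $0.999$ we have $m<n_0$ if $\nu n<n_0/2$, and $|m-\nu n|\le0.01\nu n$ otherwise. Together with (7) and $s\le2$, this gives (8). ∎

*Proof of Theorem 2(a) and (b).* Part (a) is immediate from Lemma 7.

For admissibility in part (b), work on the event of Lemma 7. If $\nu n\le2N_0$, the error is at most $\nu\Delta^2\le d/n$. Otherwise it is at most $\Delta^2N_0/(0.9n)\le d/n$.

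By Lemma 7, $\mathcal E_p(n)=\nu\Delta^2/(1+z_n)$ for a number $z_n$ satisfying (8). We verify (4) in two cases.

**Case 1: $\nu n<2n_0$.** We have
$$\mathcal E_p(n)-\mathcal E_p(N)\le\nu\Delta^2z_N\le\frac{1.1}n\Big(\frac Nn\Big)^s\,2n_0\Delta^2\Big(\frac{2n_0}{N_0}\Big)^s=\frac{0.55}n\Big(\frac Nn\Big)^s\frac{Q^{1+s}}{d^s}\le\frac wn\Big(\frac Nn\Big)^s.$$

**Case 2: $\nu n\ge2n_0$.** By (7) and (8), $z_{2n}\ge1.5z_n$ and $z_N\le1.25(N/n)^sz_n$. The first inequality gives
$$\mathcal E_p(n)-\mathcal E_p(2n)\ge\frac{\nu\Delta^2z_n}{3(1+z_n)^2}.$$
The second, with the convexity of $z\mapsto1/(1+z)$, gives
$$\mathcal E_p(n)-\mathcal E_p(N)\le\frac{\nu\Delta^2z_N}{(1+z_n)^2}\le4\Big(\frac Nn\Big)^s\big(\mathcal E_p(n)-\mathcal E_p(2n)\big).$$
Since $w\ge4$, this proves (4). ∎

### E.3 Regret

*Proof of Theorem 2(c).* Let $S$ be the number of times arm 2 is played, and let $n_1=\lceil8\kappa\sqrt T/\Delta\rceil$. Under $D_0$ each such play costs $\Delta/2$, so Markov's inequality gives $\Pr_0(S\ge n_1)\le1/4$.

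Consider the modified algorithm that stops playing arm 2 after $n_1$ plays. On every instance, the modification leaves the probability of $\{S\ge n_1\}$ unchanged. For the modified algorithm, the likelihood ratio of $D_\theta$ to $D_0$ after $t$ rounds is
$$Z_{t,\theta}=\prod_{i\le t:\ a_i=2}\big(1+2\Delta x_{i,\theta}\,y_i\big),\qquad y_i=2r_i(2)-1.$$
Under $D_0$, dividing $Z_{t,\theta}^2$ by $1+4\Delta^2$ for each play of arm 2 gives a martingale. Hence $\mathbb E_0Z_{t,\theta}^2\le e^{4\Delta^2n_1}$.

The average $\bar Z_t=J^{-1}\sum_{\theta\ge1}Z_{t,\theta}$ is a martingale under $D_0$, and
$$\mathbb E_0(\bar Z_t-\bar Z_{t-1})^2\overset{(i)}{\le}\frac{4\Delta^2}{J^2}\,\mathbb E_0\Big(\sum_\theta Z_{t-1,\theta}\,x_{t,\theta}\Big)^2\overset{(ii)}{=}\frac{4\Delta^2}{J^2}\sum_\theta\mathbb E_0Z_{t-1,\theta}^2\le\frac{e^{4\Delta^2n_1}}J.$$
In (i) we dropped the indicator that $a_t=2$, so the bound holds however the action depends on $x_t$. In (ii) we used that the coordinates of $x_t$ are fresh independent signs.

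We have $4\Delta^2n_1\le Q/16000+1$ and $Q\ge C\ln T$. Summing over $t$ gives
$$\mathbb E_0(\bar Z_T-1)^2\le Te^{1-Q/16000}\le0.01.$$
The laws of the history under $D_0$ and under the uniform mixture of the other instances are therefore within $0.05$ in total variation. So some $\theta\ge1$ has $\Pr_\theta(S<n_1)\ge0.7$.

Return to the original algorithm on this instance. The hypothesis $Q\ge C\kappa^2$ gives $n_1\le T/8$. With probability at least $0.8$, at least $T/4$ rounds have $x_{t,\theta}=1$. Thus, with probability at least $1/2$, the algorithm plays arm 1 in at least $T/8$ such rounds. Each costs $\Delta/2$, so
$$\mathbb E_\theta\,\mathrm{CReg}_T\ge\Delta T/32\ge Q\sqrt T/(C\kappa).\qquad∎$$

## F ADDITIONAL DETAILS

### F.1 Constructing a Comparison Oracle

For models with values in $[0,1]$, use the $m=450n$ samples to compute
$$\hat\Gamma=\Big|\frac1m\sum\big((f-r)^2-(f'-r)^2\big)\Big|+\frac1m\sum(f-f')^2.$$
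The two averages are unbiased for $\mathrm{Err}_p(f)-\mathrm{Err}_p(f')$ and $\|f-f'\|_p^2$. Their summands have second moments at most $4\|f-f'\|_p^2$ and $\|f-f'\|_p^2$. Writing $\Gamma=\Gamma_p(f,f')$, we get $\mathbb E(\hat\Gamma-\Gamma)^2\le9\Gamma/m$. By Markov's inequality, with probability at least $0.99$,
$$|\hat\Gamma-\Gamma|\le30\sqrt{\Gamma/m}\le\Gamma/2+450/m=\Gamma/2+1/n.$$

If the context distribution is known, the norms of models can be computed exactly, and
$$\mathrm{Err}_p(f)-\mathrm{Err}_p(f')=\|f\|_p^2-\|f'\|_p^2-2\,\mathbb E[(f-f')r].$$
Only the last term is estimated, with variance at most $4\Gamma/m$. The same conclusion follows for unbounded models.

### F.2 Proof of Proposition 1

Fix $p$ and powers of two $n<N$, and drop the subscript $p$.

**Part (a).** Since $N\ge2n$, convexity gives $\mathcal E(n)-\mathcal E(N)\le\frac{N-n}n(\mathcal E(n)-\mathcal E(2n))$. Now apply Lemma 1.

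**Part (b).** Let $i$ and $j$ be minimizers at $n$ and $N$. By Lemma 1, $G(n)\ge\mathcal E(n)-\mathcal E(2n)\ge d_i/(2n)$. If $j\le i$, then $b_i-b_j\le0$. If $j>i$, optimality of $j$ and $i$ gives
$$\frac{d_j}{2N}\le b_{j-1}-b_j\le b_i-b_{i+1}\le\frac{d_{i+1}}n.$$
Since $d_j\ge2^{j-i-1}d_{i+1}$, this implies $j-i\le\log_2(4N/n)$. It also implies $b_i-b_j\le(j-i)\,\omega_0d_i/n$. In either case,
$$\mathcal E(n)-\mathcal E(N)\le b_i-b_j+\frac{d_i}n\le2\omega_0\log_2(8N/n)\,G(n)\le4\omega_0\frac Nn\,G(n).$$

**Part (c).** Let $\mu_i>0$ and $\varphi_i$ be the eigenvalues and orthonormal eigenfunctions of the kernel under $D(p)$. Then $\sum_i\mu_i\varphi_i^2\le1$ almost surely. Let $\theta_i=\langle f^*,\varphi_i\rangle$ and $s_i=n\mu_i/(1+n\mu_i)$. The estimator is
$$\hat f_n=\sum_{t=1}^n\frac{r_t(a_t)}n\sum_is_i\,\varphi_i(x_t,a_t)\,\varphi_i.$$
Because $s_i^2\le n\mu_i/4$, each of these $n$ independent summands has squared norm at most $1/(4n)$. After centering, each has squared norm at most $1/n$.

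Let $\bar f_n=\mathbb E\hat f_n$. The squared bias is
$$b(n)=\|\bar f_n-f^*\|^2=\|f^*\|^2-\sum_i\theta_i^2+\sum_i\frac{\theta_i^2}{(1+n\mu_i)^2},$$
which is convex and non-increasing in $n$. Put $g=b(n)-b(2n)$ and $G=G(n)$. For any sample size $m$,
$$\mathrm{Err}(\hat f_m)=b(m)+X_m+\|\hat f_m-\bar f_m\|^2,\qquad X_m=2\langle\hat f_m-\bar f_m,\ \bar f_m-f^*\rangle. \tag{9}$$

*Step 1: the variance is at most $20G$.* Let $Z=\|\hat f_n-\hat f_{2n}\|^2$ for independent fits, and let $v=\mathbb EZ$. Then $v$ bounds the variance of both fits. Write $\hat f_n-\hat f_{2n}=u+Y$, where $u$ is deterministic and $Y$ is a sum of independent centered terms with squared norms at most $1/n$. Expanding $\|Y\|^2$ into diagonal and off-diagonal terms gives $\mathrm{Var}\|Y\|^2\le v/n+2v^2$. Also, $\mathrm{Var}(2\langle u,Y\rangle)\le4\|u\|^2\,\mathbb E\|Y\|^2\le v^2$.

If $v\ge1/n$, it follows that $\mathbb EZ^2\le(1+(1+\sqrt3)^2)v^2\le8.5v^2$. The Paley–Zygmund inequality then gives $\Pr(Z\ge v/20)\ge0.95^2/8.5>0.1$, so $v\le20G$. If $v<1/n$, the same bound is immediate.

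*Step 2: the cross terms are small.* For $y\ge0$, we have $y^2/(1+y)^4\le2\big((1+y)^{-2}-(1+2y)^{-2}\big)$. Hence, for every $m\ge n$,
$$\mathbb EX_m^2\le\frac4m\sum_i\theta_i^2\frac{(m\mu_i)^2}{(1+m\mu_i)^4}\le8\,\frac{b(m)-b(2m)}m\le\frac{8g}n\le8gG,$$
where the third inequality uses the convexity of $b$.

*Step 3: conclusion.* For each $m\ge n$, Step 2 gives $|X_m|\le8\sqrt{gG}$ with probability at least $7/8$. For each $m\in\{n,2n\}$, Step 1 gives $\|\hat f_m-\bar f_m\|^2\le160G$ with probability at least $7/8$. By (9), with probability at least $5/8$,
$$\mathrm{Err}(\hat f_n)-\mathrm{Err}(\hat f_{2n})\ge g-16\sqrt{gG}-160G.$$
By the definition of $G$, the right side is at most $G$. This implies $g\le CG$. The same probability bounds now give $\mathcal E(n)\le b(n)+CG$ and $\mathcal E(N)\ge b(N)-CG$. By the convexity of $b$,
$$\mathcal E(n)-\mathcal E(N)\le\frac Nn\,g+CG\le C\frac Nn\,G.\qquad∎$$

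### F.3 Proof of Corollary 1

Part (a) is Theorem 1 applied to each pair $(B_i,d_i)$.

For part (b), the mean $\bar f_n$ minimizes $\|f-f^*\|_p^2+\|f\|_{\mathcal H}^2/n$ over $\mathcal H$. The variance of $\hat f_n$ is at most $n^{-1}\sum_is_i^2\le d_{\rm eff}/n$ for $n\le T$. Hence, for every $f\in\mathcal H$,
$$\mathbb E\,\mathrm{Err}_p(\hat f_n)\le\mathbb E_x\max_a(f-f^*)^2(x,a)+\frac{\|f\|_{\mathcal H}^2+d_{\rm eff}}n.$$
By Markov's inequality, the pair
$$\Big(100\,\mathbb E_x\max_a(f-f^*)^2(x,a),\ \ 100\big(1+d_{\rm eff}+\|f\|_{\mathcal H}^2\big)\Big)$$
is admissible. The claim follows from Theorem 1 and Proposition 1(c). ∎
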